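\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Problem}[Theorem]{Problem}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\mi}{{\mu_{\rm ini}}}
\newcommand{\mt}{{\mu_{\rm tar}}}
\newcommand{\ft}{f_{\rm tar}}

\title{Schr\"odinger bridge with a soft constraint:\\ Exact penalization and a short convergence proof}
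\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft-constrained Schr\"odinger bridge problem replaces the terminal constraint of the classical problem by $k$ times a penalty. Ma, Tan and Xu showed that, when the penalty dominates the pointwise gap between densities, optimal policies exist and converge to the policy of the classical bridge at the rate $1/k$. For a general initial law their proof goes through the stability of Schr\"odinger potentials, $\Gamma$-convergence and Schauder's theorem.

We give a short proof that uses none of these tools and needs fewer assumptions. One entropy identity shows that the penalty is \emph{exact}: once $k$ reaches an explicit finite threshold, the two problems have the same solution. Below the threshold it suffices to bound each policy separately, which takes Jensen's inequality and one change of measure.
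\end{abstract}

\noindent{\it 2020 AMS Mathematics subject classification:} 60H10, 60J60, 93E20.

\section{Introduction}

A diffusion-based generative model steers a law $\mi$ that is easy to sample towards a data law $\mt$. The Schr\"odinger bridge problem (SBP) asks for the cheapest way to do this: among all processes
\[
dX_t=\big(b(t,X_t)+\alpha_t\big)\,dt+dW_t,\qquad X_0\sim\mi,
\]
with $X_T\sim\mt$, minimize the energy $\frac12\E\int_0^T|\alpha_t|^2dt$. In practice one may not want to match $\mt$ exactly. The soft-constrained Schr\"odinger bridge problem (SCSBP) drops the terminal constraint and minimizes
\[
\frac12\,\E\int_0^T|\alpha_t|^2dt+k\,G\big({\rm Law}(X_T)\big),\qquad k\in\mathbb N=\{1,2,\dots\},
\]
where the penalty $G\ge0$ vanishes at $\mt$. The main result of Ma, Tan and Xu \cite{MTX} is that the SCSBP has optimal feedback policies $\widehat\alpha^k$, and that they approach the policy $\widehat\alpha$ of the SBP at a linear rate:
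\begin{equation}\label{rate}
\int_0^T|\widehat\alpha^k(t,x)-\widehat\alpha(t,x)|\,dt\le\frac Ck,\qquad k\in\mathbb N.
\end{equation}
The bound is uniform in $x$ when $\mi$ is a delta measure \cite[Theorem 4.1]{MTX}, and uniform on balls for a general $\mi$ \cite[Theorem 6.4]{MTX}. The purpose of this paper is to give a simpler proof of this result.

\subsection{Outline of the Main Results and Contributions}

The key hypothesis of \cite{MTX} bounds the density gap $|f_\mu-\ft|$ by $G(\mu)$ times a Gaussian weight. On the other hand, the energy saved by ending at $\mu$ instead of $\mt$ is at most $\int(\ft-f_\mu)\log\rho$, where $\rho$ is the terminal factor of the classical bridge. If $\log\rho$ is integrable against the weight, the saving is therefore at most $k_0G(\mu)$ for a finite constant $k_0$, while the price is $kG(\mu)$. This leads to
\[
\widehat\alpha^k=\widehat\alpha\qquad\text{for all }k\ge k_0
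\]
(Proposition \ref{exact}). For $k<k_0$, any bound on $\int_0^T(|\widehat\alpha^k|+|\widehat\alpha|)\,dt$ implies \eqref{rate}. Thus we never have to compare the potentials of two different bridges, which is the hard step in \cite{MTX}.

Existence follows from the direct method, for all initial laws at once (Proposition \ref{exist}). The delta case is Theorem \ref{delta}. The general case is Theorem \ref{general}, for which a single estimate on $\log\rho$ (Lemma \ref{logint}) yields both $k_0<\infty$ and the bound below the threshold. Both theorems cover every $k\in\mathbb N$. Remark \ref{compare} lists the hypotheses of \cite{MTX} that are no longer needed.

\subsection{Closely Related Literature}

Garg, Zhang and Zhou \cite{GZZ} introduced the SCSBP with a Kullback--Leibler penalty. The formulation used here, its hypotheses and the estimate \eqref{rate} are those of \cite{MTX}, where the rate for general $\mi$ is deduced from the stability theorem of Carlier, Chizat and Laborde \cite{CCL}. Among later works, Bayraktar, Ding and Horikawa \cite{BDH} treat convex penalties for kinetic mean-field dynamics. They prove existence and, for the entropy penalty, a consistency bound based on the stability of entropic transport. Boutayeb and Missaoui \cite{BM} obtain $L^2$ rates for a Sinkhorn penalty on the torus. Their argument is the closest to ours, since it also pairs the multiplier of the constrained problem with the terminal error. We are not aware of an earlier observation that the penalties of \cite{MTX} are exact, or of another proof of \eqref{rate}.

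The ingredients are not new. That a norm-like penalty becomes exact once its weight exceeds the dual norm of a Lagrange multiplier is a classical principle of optimization; see \cite{Zangwill,Bertsekas,BO}. Lemma \ref{pyth} is a form of Csisz\'ar's Pythagorean identity \cite{Csiszar}; without its remainder term it is the verification inequality used in \cite{GZZ,MTX}. The proof of Lemma \ref{grad} is the coupling by change of measure of Arnaudon, Thalmaier and Wang \cite{ATW,Wang}. The one-sided Jensen bounds on potentials in Lemma \ref{logint} are standard \cite[Lemma 2.1]{NW}, and the first of them is also used in \cite{MTX}.

\medskip
Section \ref{sec:pre} fixes the setting and states the classical facts that we quote. Section \ref{sec:exist} proves existence and exactness, and Section \ref{sec:delta} treats the delta case. Sections \ref{sec:int} and \ref{sec:general} treat a general initial law.

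\section{Preliminary}\label{sec:pre}

Let $X$ be the canonical process on $\Omega=C([0,T];\R^d)$. For a probability $\Q$ on $\Omega$, let $\Q_t$ be the law of $X_t$. The space $\sP_2(\R^d)$ of laws with finite second moment carries the Wasserstein distance $W_2$. We write $f_\mu$ for the density of $\mu$, and $B_R=\{x:|x|\le R\}$. Relations between densities are understood almost everywhere. As in \cite[Sections 3--6]{MTX}, the diffusion matrix is the identity. Assumptions \ref{ass:b} and \ref{ass:G} are in force throughout.

\begin{Assumption}\label{ass:b}
The drift $b:[0,T]\times\R^d\to\R^d$ is continuous and $L$-Lipschitz in $x$, and $\mi\in\sP_2(\R^d)$.
\end{Assumption}

Let $\PP$ be the law of the solution of $dX_s=b(s,X_s)ds+dW_s$ with $X_0\sim\mi$. Let $X^{t,x}$ be the solution started from $x$ at time $t<T$, let $p_t(x,\cdot)$ be the density of $X^{t,x}_T$, and put $p=p_0$. By \cite[Theorem 1.2(i) and Remark 1.3]{MPZ}, with $\tau=T-t$,
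\[
C^{-1}\tau^{-d/2}e^{-C|y-\vartheta|^2/\tau}\le p_t(x,y)\le C\tau^{-d/2}e^{-|y-\vartheta|^2/(C\tau)},
\]
where $\vartheta$ is the value at time $T$ of the solution of $\dot z_s=b(s,z_s)$, $z_t=x$. Since $|\vartheta|\le C(1+|x|)$, we can fix $A\ge1$ such that $p\le A$ and
\begin{gather}
p_t(x,y)\le A(T-t)^{-d/2},\qquad \int|y|^2p_t(x,y)\,dy\le A(1+|x|^2),\label{k1}\\
A^{-1}|y|^2-A(1+|x|^2)\le-\log p(x,y)\le A(1+|x|^2+|y|^2).\label{k2}
\end{gather}
In particular,
\begin{equation}\label{xi}
\xi(y):=-\int\log p(x,y)\,\mi(dx)\quad\text{satisfies}\quad A^{-1}|y|^2-C\le\xi(y)\le C(1+|y|^2).
\end{equation}

\paragraph{Schr\"odinger bridges and their controls.}
Let $\cA=\{\Q:\Q_0=\mi,\ \KL(\Q\|\PP)<\infty\}$, where $\KL$ is the relative entropy. By Girsanov's theorem, under $\Q\in\cA$ the process $X$ has drift $b(t,X_t)+\alpha_t$ for an adapted control $\alpha$, and $\KL(\Q\|\PP)=\frac12\E^\Q\int_0^T|\alpha_t|^2dt$ \cite{Follmer}. We identify $\Q$ with $\alpha$. Put
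\[
\cK:=\{\mu\in\sP_2(\R^d):\ \mu\text{ has a density and }\log f_\mu\in L^1(\mu)\}.
\]
Then $\Q_T\in\cK$ for all $\Q\in\cA$. Indeed, $\Q_T\in\sP_2(\R^d)$ by Gronwall's inequality, $\KL(\Q_T\|\PP_T)<\infty$, and the density of $\PP_T$ lies between $e^{-\xi}$ and $A$.

Two classical facts are needed to define the policies in \eqref{rate}. Both concern one bridge with fixed marginals. The first is the solvability of the Schr\"odinger system (\cite{Csiszar,RT}; see \cite[Theorem 4.2]{Nutz} for this form):
\begin{quote}
\emph{If $c\in L^1(\mi\otimes\mu)$ is bounded below, there are $\varphi\in L^1(\mi)$ and $\psi\in L^1(\mu)$ such that $e^{\varphi(x)+\psi(y)-c(x,y)}\mi(dx)\mu(dy)$ has marginals $\mi$ and $\mu$.}
\end{quote}
For $\mu\in\cK$ we apply this to $c=-\log p$, as \eqref{k2} allows, and shift constants so that $\int\varphi\,d\mi=0$. Set
\[
\rho^\mu:=e^\psi f_\mu,\qquad h^\mu(t,x):=\E\big[\rho^\mu(X^{t,x}_T)\big].
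\]
The first marginal condition reads $e^{\varphi}=1/h^\mu(0,\cdot)$, $\mi$-a.e. We thus obtain a probability $\Q^\mu$ with $\Q^\mu_0=\mi$, $\Q^\mu_T=\mu$ and
\begin{equation}\label{bridge}
\frac{d\Q^\mu}{d\PP}=\frac{\rho^\mu(X_T)}{h^\mu(0,X_0)},\qquad \log\rho^\mu\in L^1(\mu),\qquad \int\log h^\mu(0,x)\,\mi(dx)=0 .
\end{equation}
The second fact is Doob's $h$-transform \cite{Jamison,DaiPra}:
\begin{quote}
\emph{On $(0,T)\times\R^d$ the function $h^\mu$ is finite, positive and $C^1$ in $x$.\footnote{It is the increasing limit of the solutions of the backward Kolmogorov equation with data $\rho^\mu\wedge n$, and it is finite at some point $(0,x)$. So the parabolic Harnack inequality and interior estimates apply.} The control of $\Q^\mu$ is $\alpha^\mu(t,X_t)$, where $\alpha^\mu:=\nabla\log h^\mu$.}
\end{quote}

\begin{Lemma}\label{pyth}
Let $\mu\in\cK$. Then $\KL(\Q^\mu\|\PP)=\int\log\rho^\mu\,d\mu$. If $\Q\in\cA$ and $\log\rho^\mu\in L^1(\Q_T)$, then
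\begin{equation}\label{id}
\KL(\Q\|\PP)=\KL(\Q\|\Q^\mu)+\int\log\rho^\mu\,d\Q_T .
\end{equation}
\end{Lemma}

\begin{proof}
The first claim is immediate from \eqref{bridge}. Likewise, $\log\frac{d\Q^\mu}{d\PP}$ is $\Q$-integrable with mean $\int\log\rho^\mu d\Q_T$. In particular it is $\Q$-a.s.\ finite, so $\Q\ll\Q^\mu$. Now integrate $\log\frac{d\Q}{d\PP}=\log\frac{d\Q}{d\Q^\mu}+\log\frac{d\Q^\mu}{d\PP}$ under $\Q$.
\end{proof}

Taking $\Q_T=\mu$ in \eqref{id} shows that $\Q^\mu$ is the unique solution of the SBP with target $\mu$. By \eqref{bridge}, $\rho^\mu$ is then determined almost everywhere, so $\alpha^\mu$ is determined everywhere on $(0,T)\times\R^d$.

\paragraph{The soft-constrained problem.}
Fix a target $\mt\in\cK$, with density $\ft$. By the above, $\mt\in\cK$ just says that the SBP has finite value. Write
\[
\widehat\Q:=\Q^{\mt},\qquad \widehat\alpha:=\alpha^{\mt},\qquad V:=\KL(\widehat\Q\|\PP)=\int\log\rho^{\mt}\,d\mt .
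\]

\begin{Assumption}\label{ass:G}
The penalty $G:\sP_2(\R^d)\to[0,\infty]$ is lower semicontinuous and $G(\mt)=0$. There are a constant $\kappa>0$ and a Gaussian probability density $\gamma$ such that, for all $\mu\in\cK$,
\begin{equation}\label{dom}
|f_\mu-\ft|\le\kappa\,G(\mu)\,\gamma .
\end{equation}
\end{Assumption}

\begin{Remark}
Assumption \ref{ass:G} follows from \cite[Definition 2.3 and Assumption 3.2(ii)]{MTX}, where the weight is bounded by a multiple of a Gaussian density. There $G$ is taken finite and continuous. We allow the value $+\infty$ because \eqref{dom} forces it whenever $f_\mu-\ft$ is unbounded. A typical penalty is $G(\mu)=W_2(\mu,\mt)+\|(f_\mu-\ft)/\gamma\|_\infty$, as in \cite[Example 3.5]{MTX}.
\end{Remark}

\begin{Problem}[SCSBP]\label{prob}
For $k\in\mathbb N$, minimize $J^k(\Q):=\KL(\Q\|\PP)+kG(\Q_T)$ over $\Q\in\cA$. The infimum is denoted by $V^k$.
\end{Problem}

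\section{Existence of Optimal Policies and Exactness of the Penalty}\label{sec:exist}

In this section $\mi\in\sP_2(\R^d)$ is arbitrary. Note that $V^k\le J^k(\widehat\Q)=V$ for all $k$.

\begin{Proposition}\label{exist}
For each $k\in\mathbb N$, Problem \ref{prob} has a minimizer. Every minimizer equals $\Q^{\mu_k}$, where $\mu_k$ is its terminal law, and so has the feedback policy $\widehat\alpha^k:=\nabla\log h^{\mu_k}$.
\end{Proposition}

\begin{proof}
Take a minimizing sequence with $J^k(\Q^n)\le V$. The function $\KL(\cdot\|\PP)$ is weakly lower semicontinuous with weakly compact sublevel sets \cite[Lemma 1.4.3]{DE}. Hence a subsequence converges weakly to some $\Q\in\cA$. By \eqref{dom}, the densities of the $\Q^n_T$ are bounded by $\ft+\kappa V\gamma$, which has a finite second moment. So $\Q^n_T\to\Q_T$ in $W_2$ along the subsequence, and $J^k(\Q)\le V^k$ by lower semicontinuity.

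If $\Q$ is any minimizer and $\mu_k=\Q_T$, then \eqref{id} gives $J^k(\Q)=J^k(\Q^{\mu_k})+\KL(\Q\|\Q^{\mu_k})$. Hence $\Q=\Q^{\mu_k}$.
\end{proof}

From now on $\mu_k$ and $\widehat\alpha^k$ refer to an arbitrary choice of minimizers. The next proposition is the core of the proof.

\begin{Proposition}\label{exact}
Suppose that
\begin{equation}\label{k0}
k_0:=\kappa\int|\log\rho^{\mt}(y)|\,\gamma(y)\,dy<\infty .
\end{equation}
Then, for $k\ge k_0$, the only $\Q\in\cA$ with $J^k(\Q)\le V$ is $\widehat\Q$. In particular $\mu_k=\mt$ and $\widehat\alpha^k=\widehat\alpha$ for $k\ge k_0$, and
\begin{equation}\label{reduce}
|\widehat\alpha^k-\widehat\alpha|\le\frac{k_0}{k}\big(|\widehat\alpha^k|+|\widehat\alpha|\big)\quad\text{on }(0,T)\times\R^d,\qquad\text{for all }k\in\mathbb N.
\end{equation}
\end{Proposition}

\begin{proof}
Let $J^k(\Q)\le V$ and $\mu=\Q_T$. By \eqref{dom}, $\int|\log\rho^{\mt}|\,|f_\mu-\ft|\,dy\le k_0G(\mu)<\infty$. Thus $\log\rho^{\mt}\in L^1(\mu)$ and $\int\log\rho^{\mt}d\mu\ge V-k_0G(\mu)$. Now \eqref{id} gives
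\[
V\ge J^k(\Q)\ge V+\KL(\Q\|\widehat\Q)+(k-k_0)\,G(\mu).
\]
For $k\ge k_0$ this forces $\Q=\widehat\Q$, and the left side of \eqref{reduce} vanishes. For $k<k_0$, \eqref{reduce} follows from the triangle inequality.
\end{proof}

To prove \eqref{rate}, it remains to check \eqref{k0} and to bound a single policy.

\section{Convergence Results under Delta Initial Distribution}\label{sec:delta}

\subsection{The Convergence of Optimal Policies}

We begin with a bound on one policy. It holds for any $\mi$ and will be used again in Section \ref{sec:general}.

\begin{Lemma}\label{grad}
Let $\mu\in\cK$, $(t,x)\in(0,T)\times\R^d$ and $N:=\E[\rho^\mu(X^{t,x}_T)^2]^{1/2}<\infty$. Then
\[
|\alpha^\mu(t,x)|\le\frac{1+LT}{\sqrt{T-t}}\Big(1+\log\frac{N}{h^\mu(t,x)}\Big).
\]
\end{Lemma}

\begin{proof}
Drop the superscript $\mu$, and write $X=X^{t,x}$ and $\tau=T-t$. Fix $v\in\R^d\setminus\{0\}$ and put $r=(1+LT)|v|/\sqrt\tau$. The process $Y_s=X_s+\frac{T-s}{\tau}v$ starts at $x+v$, ends at $X_T$, and solves
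\[
dY_s=b(s,Y_s)\,ds+dW_s-\beta_s\,ds,\qquad \beta_s:=\frac v\tau+b(s,Y_s)-b(s,X_s).
\]
Since $|\beta_s|\le(\tau^{-1}+L)|v|$, we have $\int_t^T|\beta_s|^2ds\le r^2$. So $M:=\int_t^T\beta_s\cdot dW_s$ satisfies $\E[e^{-2M/r}]\le e^2$. Let $\widetilde\E$ be the expectation under the probability with density $\rho(X_T)/h(t,x)$. By Cauchy--Schwarz, $\widetilde\E[e^{-M/r}]\le eN/h(t,x)$. Girsanov's theorem and Jensen's inequality for $z\mapsto z^{-r}$ now give
\[
\frac{h(t,x+v)}{h(t,x)}=\widetilde\E\Big[e^{M-\frac12\int_t^T|\beta_s|^2ds}\Big]\ge e^{-r^2/2}\,\widetilde\E\big[e^{-M/r}\big]^{-r}\ge e^{-r^2/2}\Big(\frac{eN}{h(t,x)}\Big)^{-r}.
\]
Take logarithms, divide by $|v|$, and let $v\to0$ along an arbitrary fixed direction.
\end{proof}

If $\mi=\delta_{x_0}$, then \eqref{bridge} gives $h^\mu(0,x_0)=1$ and $\rho^\mu=f_\mu/p(x_0,\cdot)$. The next result is therefore \cite[Theorem 4.1]{MTX}, with an explicit constant and with exactness added.

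\begin{Theorem}\label{delta}
Let $\mi=\delta_{x_0}$. Assume that $\delta\le\rho^{\mt},\rho^{\mu_k}\le D$ for all $k$, with constants $\delta,D>0$, and put $\ell=\log(D/\delta)$. Then $\widehat\alpha^k=\widehat\alpha$ for $k\ge\kappa\ell$, and
\[
\int_0^T|\widehat\alpha^k(t,x)-\widehat\alpha(t,x)|\,dt\le\frac{4\sqrt T\,(1+LT)\,\kappa\ell(1+\ell)}{k},\qquad x\in\R^d,\ k\in\mathbb N.
\]
\end{Theorem}

\begin{proof}
Since $h^{\mt}(0,x_0)=1$, we have $\delta\le1\le D$. So $|\log\rho^{\mt}|\le\ell$ and $k_0\le\kappa\ell$. For $\mu=\mt$ and $\mu=\mu_k$, Lemma \ref{grad} applies with $N\le D$ and $h^\mu\ge\delta$, and gives $|\alpha^\mu(t,x)|\le(1+LT)(1+\ell)/\sqrt{T-t}$. Insert this in \eqref{reduce} and integrate.
\end{proof}

\subsection{The Convergence of the Value Function}

For $0\le\varepsilon<T$, let $J_\varepsilon(\alpha)=\frac12\E^\Q\int_0^{T-\varepsilon}|\alpha_t|^2dt$ be the early-stopped energy. The next statement contains \cite[Proposition 4.4]{MTX}, with a constant that does not depend on $\varepsilon$.

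\begin{Proposition}\label{value}
If \eqref{k0} holds, then for any $\mi\in\sP_2(\R^d)$, $k\in\mathbb N$ and $0\le\varepsilon<T$,
\[
0\le V-V^k\le\frac{k_0V}{k},\qquad |J_\varepsilon(\widehat\alpha^k)-J_\varepsilon(\widehat\alpha)|\le\frac{k_0V}{k}.
\]
\end{Proposition}

\begin{proof}
The numbers $V^k$, $J_\varepsilon(\widehat\alpha^k)$ and $J_\varepsilon(\widehat\alpha)$ lie in $[0,V]$, and both differences vanish for $k\ge k_0$.
\end{proof}

\section{Integrability of the Schr\"odinger Potentials}\label{sec:int}

For a general initial law, $\rho^\mu$ is no longer explicit. We work in the class of laws used in \cite{MTX}. Fix $K>0$ and a measurable $g:\R^d\to(0,1]$ with $\int|y|^2g(y)\,dy<\infty$, and let
\[
\sE:=\big\{\mu:\ \mu\text{ has a density with }|\log f_\mu(y)|\le K(1+|y|^2)\text{ and }f_\mu\le Kg^2\big\}.
\]
Second moments are bounded on $\sE$, and $\sE\subset\cK$.

\begin{Assumption}\label{ass:E}
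We have $\mi\in\sE$, and $\eta:=e^\xi g^2$ satisfies
\[
M_R:=\sup_{0\le t<T,\ x\in B_R}\int\eta(y)^2p_t(x,y)\,dy<\infty\qquad\text{for every }R>0.
\]
\end{Assumption}

We first note that this forces $\mi$ to have Gaussian tails.

\begin{Lemma}\label{subg}
Under Assumption \ref{ass:E}, $\int e^{\theta|x|^2}\mi(dx)<\infty$ for some $\theta>0$.
\end{Lemma}

\begin{proof}
Choose $R$ with $m:=\mi(B_R)\ge2/3$. By Jensen's inequality and $\log(A/p)\ge0$,
\[
\frac1m\int_{B_R}\frac{p(x,y)}A\,\mi(dx)\ge\exp\Big(-\frac1m\int_{B_R}\log\frac A{p(x,y)}\,\mi(dx)\Big)\ge A^{-3/2}e^{-3\xi(y)/2}.
\]
Multiplying by $\eta(y)^2$ and integrating in $y$ gives $\int e^{\xi/2}g^4dy\le\sqrt A\,M_R$. By Cauchy--Schwarz and \eqref{xi},
\[
\int e^{\xi/8}\,d\mi\le K\Big(\int e^{\xi/2}g^4dy\Big)^{1/2}\Big(\int e^{-\xi/4}dy\Big)^{1/2}<\infty .
\]
By \eqref{xi} again, we may take $\theta=1/(8A)$.
\end{proof}

\begin{Lemma}\label{logint}
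Suppose that $\int e^{\theta|x|^2}\mi(dx)<\infty$ for some $\theta>0$. There is a constant $C$ such that, for all $\mu\in\sE$ and all bounded probability densities $q$ with finite second moment,
\[
\rho^\mu\le K\eta\qquad\text{and}\qquad\int|\log\rho^\mu|\,q\,dy\le C\Big(1+\int|y|^2q\,dy+\log^+\|q\|_\infty\Big).
\]
\end{Lemma}

\begin{proof}
Write $f=f_\mu$, $\rho=\rho^\mu$ and $h=h^\mu(0,\cdot)$. Constants below do not depend on $\mu$ or $q$. Since $\Q^\mu_T=\mu$, Jensen's inequality and \eqref{bridge} give
\begin{equation}\label{u}
f=\rho u,\qquad\text{where}\quad u(y):=\int\frac{p(x,y)}{h(x)}\,\mi(dx)\ge e^{-\xi(y)}.
\end{equation}
Hence $\rho\le e^\xi f\le K\eta$.

Next we bound $u$ from above in an integral sense. By Jensen's inequality, \eqref{k2}, and $\int\log\rho\,d\mu\ge0$ (Lemma \ref{pyth}),
\[
\log h(x)=\log\int\frac{p(x,\cdot)\,\rho}{f}\,d\mu\ge\int\big(\log p(x,\cdot)+\log\rho-\log f\big)\,d\mu\ge-A|x|^2-C.
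\]
Put $a=\theta/A$. Using Jensen's inequality, $p\le A$ and $\int p(x,y)\rho(y)dy=h(x)$, we get
\[
\int u^af\,dy=\int u^{1+a}\rho\,dy\le\iint\Big(\frac{p(x,y)}{h(x)}\Big)^{1+a}\rho(y)\,dy\,\mi(dx)\le A^a\int h^{-a}\,d\mi\le C.
\]
So $w:=(1+u^a)f$ satisfies $\int w\,dy\le C$. By \eqref{u}, \eqref{xi} and the definition of $\sE$,
\[
|\log\rho|\le|\log f|+|\xi|+\frac1a\log(1+u^a)\le C(1+|y|^2)+\frac1a\log w .
\]
Integrate against $q$, and use $\int q\log w\,dy\le\log\int qw\,dy\le\log(C\|q\|_\infty)$.
\end{proof}

\section{Convergence for General Initial Distribution}\label{sec:general}

We can now prove \cite[Theorem 6.4]{MTX}, again with exactness added.

\begin{Theorem}\label{general}
Let Assumptions \ref{ass:b}, \ref{ass:G} and \ref{ass:E} hold, and let the optimal terminal laws $\mu_k$ belong to $\sE$. Then the threshold $k_0$ in \eqref{k0} is finite, and $\widehat\alpha^k=\widehat\alpha$ for all $k\ge k_0$. Moreover, for every $R>0$ there is a constant $C_R$ such that
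\[
\int_0^T|\widehat\alpha^k(t,x)-\widehat\alpha(t,x)|\,dt\le\frac{C_R}{k},\qquad x\in B_R,\ k\in\mathbb N.
\]
\end{Theorem}

\begin{proof}
Since $kG(\mu_k)\le V$, \eqref{dom} shows that $f_{\mu_k}\to\ft$ almost everywhere. Hence $\mt\in\sE$. By Lemma \ref{subg} we may use Lemma \ref{logint}. With $q=\gamma$ it gives $k_0<\infty$, so Proposition \ref{exact} applies.

Now let $\mu\in\sE$, $0<t<T$ and $x\in B_R$. From $\rho^\mu\le K\eta$ we get $\E[\rho^\mu(X^{t,x}_T)^2]\le K^2M_R$. Jensen's inequality, Lemma \ref{logint} with $q=p_t(x,\cdot)$, and \eqref{k1} give
\[
-\log h^\mu(t,x)\le\int|\log\rho^\mu(y)|\,p_t(x,y)\,dy\le C_R\big(1+|\log(T-t)|\big).
\]
By Lemma \ref{grad},
\[
|\alpha^\mu(t,x)|\le C_R\,\frac{1+|\log(T-t)|}{\sqrt{T-t}},
\]
with $C_R$ independent of $\mu\in\sE$. The right side is integrable on $(0,T)$. Insert this bound for $\mu=\mu_k$ and $\mu=\mt$ in \eqref{reduce}, and integrate.
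\end{proof}

\begin{Remark}[Comparison of hypotheses]\label{compare}
(i) The class $\sE$ is that of \cite[Assumption 5.4]{MTX}, enlarged by writing $1+|y|^2$ for $|y|^2$. The condition on $\eta$ is \cite[Assumption 6.2(iii)]{MTX}, and $\mi\in\sE$ is assumed in \cite[Theorem 6.4]{MTX}. We have not used Assumptions 3.2(i), 5.8, 6.2(i) or 6.2(ii) of that paper. Nor have we used convexity of $G$ or bounds on the derivatives of $\log p$.

(ii) The condition $\mu_k\in\sE$ is also part of the setting of \cite{MTX}, where the minimization is carried out within $\sE$ (see the proof of Theorem 6.1 there). This corresponds to taking $\mt\in\sE$ and setting $G=+\infty$ outside $\sE$. The set $\sE$ is weakly closed, since it consists of the laws lying between two fixed absolutely continuous measures. So the modified penalty satisfies Assumption \ref{ass:G}, and Proposition \ref{exist} provides minimizers with $\mu_k\in\sE$.

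(iii) Theorems \ref{delta} and \ref{general} use the optimality of $\Q^{\mu_k}$ only through $J^k(\Q^{\mu_k})\le V$. They therefore also apply if $\Q^{\mu_k}$ is optimal within a smaller admissible class containing $\widehat\Q$, such as the measures equivalent to $\PP$.
\end{Remark}

\section{Conclusion}

Under the hypotheses of \cite{MTX}, the soft-constrained bridge equals the classical bridge from a finite penalty level on. The linear rate follows from this and a bound on each policy, with no fixed point and no stability theory.

Exactness comes from the fact that \eqref{dom} is of first order in the density gap. It should not be expected for smooth penalties. For the Kullback--Leibler penalty, for example, the optimal terminal law is a geometric mixture \cite{GZZ}, which in general differs from $\mt$ for every $k$. Rates for such penalties are a separate question, studied in \cite{BDH,BM}.

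\end{document}
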